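\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf 1}

\title{Optimal Colorings Realize Every Pattern of Coalitional Deviations\\
in Unweighted Max-$k$-Cut Games with $k\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an unweighted Max-$k$-Cut game, a coalition can profit by moving from
one optimal coloring to another, as Gogoi recently showed. Which patterns
can such moves form? We prove that, for every fixed $k\ge3$, the only
restriction is that no move can be profitably reversed. For every finite
oriented graph $D$ we construct a connected unweighted graph whose optimal
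colorings, up to renaming colors, are the nodes of $D$, and whose strong
deviations from these colorings are exactly the arcs of $D$. Every other
coloring admits a strong deviation that raises welfare. Thus the
coalitional improvement relation of every finite game occurs among the
social optima of a Max-$k$-Cut game. The same method shows that, for
$k\ge3$ and pure strategies, it is PSPACE-complete to decide whether
strong deviations can lead from a given coloring to a strong equilibrium,
whether a given coloring is coalition-proof, and whether any
coalition-proof coloring exists. The first two problems remain hard for
optimal colorings. For $k=2$, we show that coalition-proof and strong
equilibria coincide.
\end{abstract}

\noindent\textbf{Keywords:} Max-$k$-Cut games, Optimal colorings,
Coalitional dynamics, Coalition-proof equilibria, PSPACE-completeness

\section{Introduction}

How much does social optimality restrict what coalitions can do? We study
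this question in the Max-$k$-Cut game, where each vertex of a graph picks
one of $k$ colors and wants to differ from as many neighbors as possible.
One may think of shops choosing among $k$ product lines, with an edge
between any two shops that serve the same customers. Individual behavior
in this game is simple. Each profitable unilateral change raises total
welfare, so such changes soon stop, and none is possible at an optimum.

Coalitions were conjectured to be equally powerless at an optimum.
\citet{gogoi} refuted this with an example in which sixteen players all
gain by moving from one optimal coloring to \emph{another optimal
coloring}. The social optima therefore carry a directed graph of
profitable deviations, along which welfare is constant. Whether a stable
optimum can be selected, and whether coalitions can find it, depends on
the shape of this directed graph. We determine all its possible shapes.

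Let $G=(V,E)$ be a finite simple graph and let $[k]:=\{1,\dots,k\}$. A
\emph{coloring} is a map $\sigma\colon V\to[k]$; only pure strategies are
considered. The \emph{cost} $\gamma_v(\sigma)$ of a player $v$ is the
number of its neighbors with color $\sigma(v)$. Its utility is its degree
minus its cost, so a \emph{gain} is a decrease in cost. Write $M(\sigma)$
for the number of monochromatic edges. Social welfare equals
$2(|E|-M(\sigma))$, and $\sigma$ is \emph{optimal} if it minimizes $M$.

A \emph{strong deviation} from $\sigma$ is a pair $(S,\tau)$ such that
$S=\{v:\tau(v)\ne\sigma(v)\}$ is nonempty and
$\gamma_v(\tau)<\gamma_v(\sigma)$ for all $v\in S$. A coloring with no
strong deviation is a \emph{strong equilibrium} \citep{aumann}. A standard
weaker requirement disregards deviations that the deviators would
themselves abandon. By recursion on $|S|$, call a strong deviation
$(S,\tau)$ \emph{self-enforcing} if there is no self-enforcing deviation
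$(T,\tau')$ from $\tau$ with $T\subsetneq S$. A coloring is
\emph{coalition-proof} if it has no self-enforcing deviation. This is the
pure-strategy notion of \citet{bpw}.\footnote{In their formulation, a
profile is coalition-proof for a set $J$ of players, the others being
fixed, if (1) it is coalition-proof for every nonempty proper subset of
$J$, and (2) no profile satisfying (1) is strictly better for all of $J$.
This is equivalent to having no self-enforcing deviation with
$S\subseteq J$. Indeed, by induction, (1) excludes exactly those with
$S\subsetneq J$. A move to a better profile as in (2) is self-enforcing,
and a self-enforcing deviation with $S=J$ leads to such a profile.}
We call a strong deviation $(S,\tau)$ \emph{final} if no subset of $S$ has
any strong deviation from $\tau$. Final deviations are self-enforcing.

For $k=2$, optimal colorings are strong equilibria \citep{gm09}. For
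larger $k$, they resist coalitions of at most five players \citep{carosi},
and indeed of at most seven \citep{garuglieri}. On weighted graphs, strong
deviations can cycle \citep{gm10}, even when the coalitions are minimal
\citep{carosi}. The latter paper asks whether unweighted graphs admit a
strong potential, that is, a function increasing along all strong
deviations. Stability of all optimal colorings is asserted by
\citet{palma}, but this is incompatible with the example of \citet{gogoi}.
Gogoi closes by asking whether a strong equilibrium, or an optimal one,
always exists, and more broadly when stable optima exist and how they can
be found. Table~\ref{tab:known} places our results in this setting.

\begin{table}[ht]
\centering\small
\caption{Coalitional deviations in unweighted Max-$k$-Cut games.}
\label{tab:known}
\begin{tabular}{@{}lp{.58\linewidth}l@{}}
\toprule
Colors & Result & Reference\\
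\midrule
$k=2$ & No strong deviation leaves an optimum & \citet{gm09}\\
$k=2$ & Coalition-proof and strong equilibria coincide
      & Proposition~\ref{prop:two}\\
$k\ge2$ & Optima resist coalitions of size at most $7$
      & \citet{garuglieri}\\
$k\ge3$ & A strong deviation can join two optima & \citet{gogoi}\\
$k\ge3$ & Deviations between optima can form any oriented graph
      & Theorem~\ref{thm:main}\\
$k\ge3$ & Reachability of a strong equilibrium is PSPACE-complete
      & Theorem~\ref{thm:pspace}\\
$k\ge3$ & Recognition and existence of coalition-proof colorings are
      PSPACE-complete & Theorem~\ref{thm:pspace}\\
\bottomrule
\end{tabular}
\end{table}

An \emph{oriented graph} is a directed graph with no loops and no pair of
opposite arcs. Strong deviations always form an oriented graph, since the
same players cannot gain from both a move and its reverse. Our main result
says that this is the only restriction, apart from the symmetry between
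colors.

\begin{theorem}\label{thm:main}
Fix $k\ge3$. Given a finite nonempty oriented graph $D$, one can construct
in polynomial time a connected simple unweighted graph $G$ and colorings
$\sigma_u$, one for each node $u$ of $D$, with the following properties.
\begin{enumerate}
\item[(i)] The optimal colorings of $G$ are exactly the colorings
$\pi\circ\sigma_u$, where $\pi$ permutes $[k]$. These are pairwise distinct.
\item[(ii)] A strong deviation leads from $\sigma_u$ to a coloring $\tau$
if and only if $\tau=\sigma_v$ for an arc $u\to v$ of $D$. All these
deviations are final.
\item[(iii)] Every nonoptimal coloring has a final deviation that
increases social welfare.
\end{enumerate}
\end{theorem}

We may take for $D$ the strong deviations of any finite strategic game.
Up to renaming colors, $G$ then has the same strong equilibria and the
same terminal strongly connected components as that game. Here it is the
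deviation relation that is preserved, and not the identity of the players.
Taking a directed triangle gives a graph with no coalition-proof coloring,
and hence no strong equilibrium or strong potential. This special case
answers the two existence questions of \citet{gogoi} and the question of
\citet{carosi} negatively.

The method also encodes exponentially many optima in a graph of polynomial
size. This gives the following answer to the algorithmic side of the
problem.

\begin{theorem}\label{thm:pspace}
For every fixed $k\ge3$, the following problems are PSPACE-complete on
connected simple unweighted graphs.
\begin{enumerate}
\item[(i)] Does some sequence of strong deviations lead from a given
coloring to a strong equilibrium?
\item[(ii)] Is a given coloring coalition-proof?
\item[(iii)] Is there a coalition-proof coloring?
\item[(iv)] Is there an optimal coalition-proof coloring?
\end{enumerate}
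Problems (i) and (ii) remain hard when the given coloring is optimal.
\end{theorem}

Theorem~\ref{thm:main} is an analogue of the theorem of \citet{mcgarvey}
that every oriented graph is a majority relation. For comparison with
Theorem~\ref{thm:pspace}, recognizing a pure strong equilibrium of a
graphical game is coNP-complete, and deciding its existence is
$\Sigma_2^p$-complete \citep{ggs}. \citet{fp} proved PSPACE-completeness
for sink equilibria of unilateral dynamics in graphical games by
simulating space-bounded machines. In our games, unilateral improvements
stop within $|E|$ steps.

We take two ideas from \citet{gogoi}: a complete multipartite anchor graph
that forbids colors, and the use of outsiders to absorb a coalition's
gains. The additional task is to control all coalitions at an optimum, and
to destabilize all nonoptimal colorings. Section~\ref{sec:sim} proves a
simulation theorem that provides this control. Section~\ref{sec:real}
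deduces Theorem~\ref{thm:main} and Theorem~\ref{thm:pspace}(i), and
Section~\ref{sec:cp} treats coalition-proofness.

\section{Simulating committees on unweighted graphs}\label{sec:sim}

Fix $k\ge3$. We introduce an intermediate model in which each of several
bits is controlled by a committee acting unanimously. We then represent
each committee by a set of vertices that must move together.

\subsection{Committee systems}

A \emph{committee system} has bits $x_1,\dots,x_n$, and each bit $i$ has
its own nonempty finite set of \emph{voters}. Each voter $P$ has a cost
$f_P(x)$, and the system has a \emph{potential} $\Phi(x)$. All these
functions are multilinear integer polynomials of degree at most two, with
coefficients written in unary. We require two conditions:
\begin{enumerate}
\item[(C1)] If $P$ is a voter of $i$, then every quadratic monomial of
$f_P$ contains $x_i$.
\item[(C2)] For all $i\ne j$, the coefficients of $x_ix_j$ in the costs of
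the voters of $i$ sum to its coefficient in $\Phi$.
\end{enumerate}

For distinct states $x,y\in\{0,1\}^n$, put $I(x,y):=\{i:x_i\ne y_i\}$. The
move $x\to y$ is \emph{approved} if $f_P(y)<f_P(x)$ for every voter $P$ of
every bit in $I(x,y)$. An approved move is \emph{tight} if each bit in
$I(x,y)$ has a voter who gains exactly one.

\begin{theorem}[Simulation]\label{thm:sim}
Given a committee system, one can construct in polynomial time a connected
simple graph $G$ with disjoint nonempty vertex sets $V_1,\dots,V_n$ and
the following properties. Each state $x$ has an efficiently computable
coloring $\sigma_x$, and $\sigma_x,\sigma_y$ differ exactly on
$\bigcup_{i\in I(x,y)}V_i$. The colorings $\pi\circ\sigma_x$, where $\pi$
permutes $[k]$, are pairwise distinct; call them \emph{encoded}. Moreover:
\begin{enumerate}
\item[(a)] $M(\sigma_x)=\lambda\Phi(x)+\lambda'$ for constants
$\lambda>0$ and $\lambda'$.
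\item[(b)] The change from $\sigma_x$ to $\sigma_y$ is a strong deviation
if and only if $x\to y$ is approved.
\item[(c)] Let $(S,\tau)$ be any strong deviation from $\sigma_x$, and
obtain $y$ from $x$ by flipping the bits $i$ with
$S\cap V_i\ne\varnothing$. Then $x\to y$ is an approved move. If it is
tight, then $\tau=\sigma_y$.
\item[(d)] Every coloring that is not encoded has a final deviation that
decreases $M$.
\end{enumerate}
\end{theorem}

Some condition like tightness is needed in (c). If every member of a
coalition gains at least two, then any one member can stay behind and the
others still gain.

\subsection{Construction of the graph}

We first express the costs and the potential through the same pairwise
terms. Duplicate every voter and double $\Phi$. This changes neither the
approved nor the tight moves, and each bit now has at least two voters.
Write $\equiv$ for equality of functions of $x$ up to an additive constant.

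\begin{lemma}\label{lem:tables}
There are tables of polynomially bounded nonnegative integers, computable
in polynomial time, such that
\begin{equation}\label{eq:tables}
f_P\equiv p_P+\sum_{Q\ne P}e_{PQ}\quad\text{for every }P,
\qquad
\Phi\equiv\sum_Pp_P+\sum_{\{P,Q\}}e_{PQ}.
\end{equation}
Here there is one table $p_P(x_i)$ for each voter $P$ of a bit $i$, and one
table $e_{PQ}(x_i,x_j)$ for each unordered pair of distinct voters $P,Q$ of
bits $i,j$. If $i=j$, then $e_{PQ}(0,1)=e_{PQ}(1,0)=0$.
\end{lemma}

\begin{proof}
At first we allow negative entries. For each $i<j$, choose an integer
matrix $(q_{PQ})$ with rows indexed by the voters of $i$ and columns by the
voters of $j$, whose row and column sums are the coefficients of $x_ix_j$
in the corresponding costs. By (C2) the two totals agree, so such a matrix
can be supported on the first row and column. Put $e_{PQ}=q_{PQ}x_ix_j$,
and let all other tables be zero. By (C1) and (C2), all quadratic terms in
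\eqref{eq:tables} are now correct.

Next add integer multiples of $x_i$ to a table $p_P$ of each bit $i$ so
that the identity for $\Phi$ holds. To correct the coefficient of $x_j$ in
the identity for $f_P$, choose a voter $Q\ne P$ of $j$. Adding $x_j$ to
$e_{PQ}$ and subtracting it from $p_Q$ adds $x_j$ to the right side for
$f_P$, and changes no other right side. Integer multiples of this
operation complete \eqref{eq:tables}.

Finally, add constants to make all entries nonnegative. For two voters of
the same bit the entries $(0,1)$ and $(1,0)$ are never evaluated, so we
reset them to zero.
\end{proof}

The graph has three kinds of vertices: \emph{agents}, \emph{pins}, and
\emph{anchors}. Each pin and each anchor has a designated color, which it
uses in every $\sigma_x$. Each agent belongs to a voter and has a
\emph{type} $t=(t_0,t_1)$, one of the six ordered pairs of distinct colors
from $\{1,2,3\}$. The set $V_i$ consists of the agents of the voters of
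$i$. An agent of type $t$ in $V_i$ has color $t_{x_i}$ in $\sigma_x$.

\paragraph{A sheet.}
For $\alpha,\beta\in\{0,1\}$, say that a pair of types $(t,t')$ is
\emph{$(\alpha,\beta)$-matched} if
\[
t_\alpha=t'_\beta\qquad\text{and}\qquad t_{1-\alpha}\ne t'_{1-\beta}.
\]
For fixed $(\alpha,\beta)$ this defines a bijection $t\mapsto t'$. Matched
types share exactly one color, so they determine $(\alpha,\beta)$. An edge
between agents of these types in $V_i$ and $V_j$ is monochromatic in
$\sigma_x$ exactly when $x_i=\alpha$ and $x_j=\beta$.

Let $W\ge1$ bound all table entries, and order the voters arbitrarily. A
\emph{sheet} has an agent $(P,t,s)$ for every voter $P$, type $t$, and
$s\in\mathbb Z_W$. For $P<Q$ and each $(\alpha,\beta)$-matched pair
$(t,t')$, join
\[
(P,t,s)\quad\text{to}\quad(Q,t',s+h)
\qquad\bigl(s\in\mathbb Z_W,\ 0\le h<e_{PQ}(\alpha,\beta)\bigr).
\]
For $\alpha=0,1$, also attach $p_P(\alpha)$ new pins of color $t_\alpha$ to
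each agent $(P,t,s)$. The sheet is a simple graph. Under $\sigma_x$, each
agent of $P$ meets $p_P+\sum_Qe_{PQ}\equiv f_P(x)$ monochromatic sheet
edges, and the total number of monochromatic sheet edges is
$\equiv6W\Phi(x)$. Let $w\ge1$ bound the degrees in a sheet.

\paragraph{Coupling edges.}
Put $\nu:=48nw$ and take $8\nu$ disjoint sheets. Divide them into eight
\emph{small groups} of $\nu$ sheets, and pair these into four \emph{large
groups}. For each bit $i$ and each $(a,b)\in\{(1,2),(2,1)\}$, join two
agents of $V_i$ in the following cases.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Types & Condition on their sheets\\
\midrule
$(b,3)$ and $(3,a)$ & same small group\\
$(a,b)$ and $(b,3)$ & same large group\\
$(a,b)$ and $(3,a)$ & same large group\\
$(1,2)$ and $(2,1)$ & none\\
\bottomrule
\end{tabular}
\end{center}
Coupled types differ in both coordinates, so these edges are bichromatic
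in every $\sigma_x$. They do not duplicate sheet edges: by the last
assertion of Lemma~\ref{lem:tables}, a sheet edge inside $V_i$ joins types
that agree in one coordinate.

\paragraph{Forbidden colors.}
Let $L$ exceed the present degree of every agent. For each $c\in[k]$, add
$L$ pins of color $c$, and join them to all agents whose type does not
contain $c$.

\paragraph{The anchor graph.}
Let $Z$ exceed the total number of agents and pins. Add a complete
$k$-partite graph with parts $R_1,\dots,R_k$ of size $Z$, where $R_j$ has
designated color $j$. Join every pin of color $c$ to all of $R_j$ for every
$j\ne c$.

\medskip
The resulting graph is simple and connected, and all parameters can be
chosen of polynomial size. The anchors use every color, so the encoded
colorings are pairwise distinct. Only sheet edges can be monochromatic in
$\sigma_x$. This proves (a), and shows that every agent $v$ of a voter $P$
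satisfies
\begin{equation}\label{eq:agent}
\gamma_v(\sigma_x)\le w,\qquad
\gamma_v(\sigma_x)-\gamma_v(\sigma_y)=f_P(x)-f_P(y).
\end{equation}
Part (b) follows. The choices of $Z$ and $L$ also give two facts about
arbitrary colorings.
\begin{enumerate}
\item[(F1)] If the anchors have their designated colors, a pin has cost
less than $Z$ in its designated color and at least $Z$ in any other.
\item[(F2)] If the pins have their designated colors, an agent has cost
less than $L$ in the two colors of its type and at least $L$ in any other.
\end{enumerate}

\subsection{Deviations from encoded colorings}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(c)]
Anchors have cost zero in $\sigma_x$, so none belongs to $S$. By (F1), no
pin belongs to $S$. By (F2), each agent in $S$ moves to the other color of
its type. In particular, $y\ne x$.

A \emph{cell} is the set of agents with a given bit, type, and small group.
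Each bit has $48$ cells, each of size at least $\nu$. Draw an arc
$C\to C'$ if the two cells are completely joined by coupling edges and the
color to which the agents of $C$ would move is the color of $C'$ in
$\sigma_x$. If $x_i=0$, the arcs of bit $i$ include the triangles
\[
(a,b)\to(b,3)\to(3,a)\to(a,b)
\]
in each small group, and arcs in both directions between all cells of types
$(1,2)$ and $(2,1)$. If $x_i=1$, all arcs are reversed. In both cases the
cells of bit $i$ form a strongly connected digraph.

Suppose that $v\in C\cap S$ and $C\to C'$. Every agent of $C'\setminus S$
conflicts with $v$ under $\tau$, whereas $\gamma_v(\tau)<w$ by
\eqref{eq:agent}. Thus $|C'\setminus S|<w$, and $C'$ also meets $S$. By
strong connectivity, every cell of a bit in $I(x,y)$ has fewer than $w$
agents outside $S$. Call these agents \emph{stragglers}. There are fewer
than $48nw=\nu$ stragglers in total, so every small group contains a sheet
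with none. Call such a sheet \emph{clean}.

On a clean sheet, $\tau$ agrees with $\sigma_y$. Let $P$ be a voter of a
bit in $I(x,y)$, and let $v$ be any of its agents in a clean sheet. Then
$v\in S$. If $\kappa_v$ counts the coupling edges at $v$ that are
monochromatic under $\tau$, then
\begin{equation}\label{eq:clean}
1\le\gamma_v(\sigma_x)-\gamma_v(\tau)=f_P(x)-f_P(y)-\kappa_v.
\end{equation}
Hence $x\to y$ is approved.

Suppose that this move is tight and that a cell $C'$ contains a straggler.
Choose an arc $C\to C'$ and a voter $P$ of the same bit who gains exactly
one. The cell $C$ contains an agent $v$ of $P$ in a clean sheet. The
straggler gives $\kappa_v\ge1$, contradicting \eqref{eq:clean}. There are
therefore no stragglers, and $\tau=\sigma_y$.
\end{proof}

\subsection{Instability of all other colorings}

We need a fact about deviations that involve only two colors $a,b$. If all
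vertices of a set $S$ have color $a$ or $b$ under $\rho$, let $\rho^S$ be
obtained by exchanging these colors on $S$. Call $S$ \emph{improving at
$\rho$} if $(S,\rho^S)$ is a strong deviation from $\rho$. The first
assertion below is the observation behind the two-color theorem of
\citet{gm09}.

\begin{lemma}[Two-color exchanges]\label{lem:exchange}
Let $S$ be improving at $\rho$. Then $M(\rho^S)<M(\rho)$. Moreover, if
$T\subseteq S$ is improving at $\rho^S$, then $T\ne S$ and $T$ is improving
at $\rho$.
\end{lemma}

\begin{proof}
For $v\in S$, let $h_v$ be the number of its neighbors outside $S$ with
color $\rho(v)$, minus the number with the other color of $\{a,b\}$. Edges
inside $S$ keep their status in the exchange. Thus $v$ gains $h_v>0$, and
$M$ decreases by $\sum_{v\in S}h_v$.

For $v\in T$, let $J_v$ be the number of monochromatic edges from $v$ to
$S\setminus T$, minus the number of bichromatic ones. This number is the
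same under $\rho$ and $\rho^S$. Exchanging on $T$ gives $v$ the gain
$J_v-h_v$ at $\rho^S$, and the gain $J_v+h_v$ at $\rho$. If the former is
positive, then so is the latter. In that case $J_v>0$, so $T\ne S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(d)]
Suppose that $\rho$ has no final deviation decreasing $M$. We show that
$\rho$ is encoded. A profitable move of one vertex to a best response is
final and decreases $M$, so $\rho$ is a Nash equilibrium.

\medskip\noindent\emph{The anchors.}
Each anchor has degree less than $kZ$, and hence cost less than $Z$. Thus
the color of a monochromatic part $R_j$ appears in no other part. Suppose
that exactly $r\ge1$ parts are not monochromatic. Each uses at least two of
the $r$ colors not taken by monochromatic parts. The incidence graph
between these parts and colors has $2r$ vertices and at least $2r$ edges,
so it contains a cycle. We obtain anchors $v_1,\dots,v_q$ in distinct
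parts, with distinct colors $a_1,\dots,a_q$, such that $q\ge2$ and the part
of $v_h$ also uses $a_{h+1}$. Indices are taken modulo $q$.

Put $\mu_h:=\gamma_{v_h}(\rho)$. Anchors in one part have the same
neighbors. The Nash condition therefore shows that $v_h$ has exactly
$\mu_h$ neighbors of color $a_{h+1}$, and at least $\mu_h$ of every color.
Recolor each $v_h$ with $a_{h+1}$. Since its neighbor $v_{h+1}$ leaves that
color, its cost becomes $\mu_h-1$. The edges among these anchors remain
bichromatic, so $M$ decreases by $q$. The deviation is final, because $v_h$
has at least $\mu_h-1$ neighbors of every color outside
$\{v_1,\dots,v_q\}$. This is a contradiction.

After renaming colors, all anchors thus have their designated colors. By
(F1), so do all pins. By (F2), every agent uses a color of its type. Say
that an agent of type $t$ is \emph{in position $\alpha$} if its color is
$t_\alpha$.

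\medskip\noindent\emph{The types $(1,2)$ and $(2,1)$.}
Fix a bit $i$, and let $N\ge\nu$ be the common size of its cells. Let $X$
and $Y$ be its sets of agents of types $(1,2)$ and $(2,1)$. These sets have
size $8N$ and are completely joined. An edge between them is monochromatic
exactly when its ends are in different positions. Apart from the opposite
set, a vertex of $X\cup Y$ has at most $B:=2N+w$ neighbors of each of the
colors $1$ and $2$.

Suppose that a vertex of $X$ is in position $\alpha$, and let $\eta$
vertices of $Y$ be in that position. The Nash condition gives
$8N-\eta\le\eta+B$, so
\[
\eta\ge3N-w/2>B.
\]
The same argument applies with $X$ and $Y$ interchanged. Any position
occurring in $X\cup Y$ is therefore held by more than $B$ vertices on each
side.

Suppose both positions occur, and let $S$ be the set of vertices of
$X\cup Y$ in position $1$. Outside $S$, each of them has more than $B$
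neighbors of its own color and at most $B$ of the other color in $\{1,2\}$.
Thus $S$ is improving. Choose an inclusion-minimal improving subset
$S'\subseteq S$. By (F2), any strong deviation from $\rho^{S'}$ by members
of $S'$ again exchanges colors $1$ and $2$. Lemma~\ref{lem:exchange} shows
that $(S',\rho^{S'})$ is final and decreases $M$, a contradiction. Hence
$X\cup Y$ has a common position, which we call $x_i$.

\medskip\noindent\emph{The remaining types.}
Let $(a,b)\in\{(1,2),(2,1)\}$. If $x_i=0$, an agent of type $(3,a)$ has at
least $2N$ neighbors of color $a$ and at most $N+w$ of color $3$. It
therefore has color $3$. An agent of type $(b,3)$ then has at least $N$
neighbors of color $3$ and at most $w$ of color $b$, so it has color $b$.
If $x_i=1$, the same comparisons first force type $(b,3)$ to color $3$,
and then type $(3,a)$ to color $a$. All agents of $V_i$ are thus in
position $x_i$, and $\rho=\sigma_x$.
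\end{proof}

This completes the proof of Theorem~\ref{thm:sim}. We record two
consequences.

\begin{corollary}\label{cor:sim}
The optimal colorings of $G$ are the colorings $\pi\circ\sigma_x$ with $x$
minimizing $\Phi$. If $x\to y$ is approved and no approved move from $y$
changes only bits of $I(x,y)$, then the deviation from $\sigma_x$ to
$\sigma_y$ is final. In particular, this holds for every approved move of
one bit.
\end{corollary}

\begin{proof}
The first assertion follows from (a) and (d), and the second from (b)
and (c). The last holds because the reverse of an approved move is not
approved.
\end{proof}

\section{Prescribed deviations between optimal colorings}\label{sec:real}

We prove Theorem~\ref{thm:main} in a stronger form, in which the oriented
graph may read and write binary registers.

\subsection{Realizing a program}

A \emph{program} consists of a finite nonempty oriented graph $D$ and
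binary registers $r_1,\dots,r_h$, where $h\ge0$. A node may carry a label
$(j,\beta)\in[h]\times\{0,1\}$. Each labeled node is either a \emph{test
node} or a \emph{write node}, and no arc joins two write nodes. A write
node labeled $(j,\beta)$ is said to \emph{write $j$}.

A \emph{configuration} is a pair $(u,r)$ of a node and a vector
$r\in\{0,1\}^h$ such that $r_j=\beta$ if $u$ is labeled $(j,\beta)$. There
is a \emph{step} from a configuration $(u,r)$ to a configuration $(v,r')$
if $u\to v$ is an arc and $r'_j=r_j$ for every register $j$ that $v$ does
not write. Thus entering a test node checks a register, and entering a
write node sets it.

\begin{theorem}\label{thm:program}
Fix $k\ge3$. Given a program, one can construct in polynomial time a
connected simple unweighted graph satisfying (i)--(iii) of
Theorem~\ref{thm:main}, with configurations in place of nodes and steps in
place of arcs. The coloring of a given configuration is computable in
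polynomial time.
\end{theorem}

\begin{proof}
Use a bit $x_v$ for each node $v$ and a bit $r_j$ for each register, each
with one voter. Put $A(u,v):=1$ if $u\to v$, put $A(u,v):=-1$ if $v\to u$,
and put $A(u,v):=0$ otherwise. Let $\theta_v:=x_v\one[r_j\ne\beta]$ if $v$
is labeled $(j,\beta)$, and let $\theta_v:=0$ if $v$ is unlabeled. Writing
$|x|:=\sum_vx_v$, define
\begin{align*}
f_v&:=2(2x_v-1)\sum_{u\ne v}x_u-2x_v-\sum_uA(v,u)x_u+\theta_v,\\
f_j&:=\sum_{v\text{ labeled }(j,\cdot)}\theta_v
      -\sum_{v\text{ writes }j}x_v,\\
\Phi&:=2(|x|-1)^2+\sum_v\theta_v,
\end{align*}
where $x_v^2$ is replaced by $x_v$. Condition (C1) holds by inspection. In
each cost, the monomials containing the voter's own bit are the same as in
$\Phi$, with the same coefficients. This gives (C2), and shows that a move
of one bit is approved exactly when it decreases $\Phi$.

Identify a configuration $(u,r)$ with the state $(e_u,r)$, where $e_u$ is
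the unit vector of $u$. These states are exactly the zeros of the
nonnegative function $\Phi$. In every other state, one flip decreases
$\Phi$. If $|x|=0$, raise any node bit. If $|x|\ge2$, lower any nonzero
node bit. If $|x|=1$, correct the register named by the violated label.
Corollary~\ref{cor:sim} and Theorem~\ref{thm:sim}(a),(d) now give (i)
and (iii).

At a configuration $(u,r)$ we have $f_v=-2-A(v,u)\le-1$ for every node $v$.
Consider a move to a state $(y,r')$.
\begin{itemize}
\item If $y=0$, then $f_u$ rises to $0$, so the move is not approved.
\item If $|y|\ge2$, some $v\ne u$ has $y_v=1$. Its new cost is at least
$2(|y|-1)-2-(|y|-1)\ge-1$, so the move is not approved.
\item If $y=e_u$, only registers change. Every $\theta_v$ was zero, so no
$f_j$ decreases, and the move is not approved.
\item If $y=e_v$ with $v\ne u$, the voters of $u$ and $v$ gain $A(u,v)$ and
$A(u,v)-\theta_v(y,r')$, respectively. Both gains are positive exactly when
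$u\to v$ is an arc and $(v,r')$ is a configuration, and then both equal
one. In that case the voter of register $j$ gains
$\one[v\text{ writes }j]-\one[u\text{ writes }j]$. Since write nodes are
nonadjacent, this is one if $v$ writes $j$, and at most zero otherwise.
\end{itemize}
The approved moves from configurations are therefore exactly the steps,
and all are tight. By Theorem~\ref{thm:sim}(b),(c), they give exactly the
strong deviations from the corresponding colorings. After a step along
$u\to v$, a further step confined to the changed bits would need the arc
$v\to u$. There is no such arc, so Corollary~\ref{cor:sim} shows that these
deviations are final. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:program} to $D$ with no registers and no labels.
\end{proof}

\subsection{Reaching a strong equilibrium}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}(i)]
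A sequence of deviations can be guessed one step at a time, and its last
coloring can be tested in polynomial space. The problem is in PSPACE
because nondeterministic polynomial space equals PSPACE \citep{savitch}.

For hardness, consider a deterministic Turing machine confined to a binary
tape of polynomial length $h$. Represent the tape by $h$ registers, and
create an unlabeled node for each pair of a machine state and a head
position. Each nonhalting node has arcs to two new test nodes, one for each
value of the scanned register. Each test node leads to a new write node,
which performs the prescribed write and leads to the next pair of state and
position. Accepting nodes have no outgoing arcs. Rejecting nodes lead into
an unlabeled directed triangle.

In this program, accepting configurations have no step and all other
configurations have exactly one. By Theorem~\ref{thm:program}, the initial
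configuration gives an optimal coloring with a unique maximal sequence of
strong deviations. This sequence reaches a strong equilibrium if and only
if the machine accepts.
\end{proof}

Applied to a binary counter, the same construction gives a graph of size
polynomial in $h$ and an optimal coloring from which the only route to a
strong equilibrium has at least $2^h$ steps. Every coloring on that route
is optimal.

\section{Self-enforcing deviations}\label{sec:cp}

So far, every deviation between optima has been final. We now examine
deviations that are followed by further deviations of subcoalitions. With
two colors this recursion has no effect on the set of equilibria.

\begin{proposition}\label{prop:two}
For $k=2$, a coloring is coalition-proof if and only if it is a strong
equilibrium. In particular, coalition-proof colorings exist, and their
recognition is in coNP.
\end{proposition}

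\begin{proof}
Every strong deviation is a two-color exchange. If one exists,
Lemma~\ref{lem:exchange} shows that one with an inclusion-minimal coalition
is final. The same lemma shows that optimal colorings have no strong
deviation. A strong deviation is thus a short certificate that a coloring
is not coalition-proof.
\end{proof}

For $k\ge3$, the recursion can evaluate a quantified Boolean formula
\[
\psi=\exists z_1\,\forall z_2\cdots\exists z_{q-1}\,\forall z_q\ \varphi,
\]
where $q$ is even and $\varphi$ is in conjunctive normal form. Deciding the
truth of such a formula is PSPACE-complete \citep{sm}. We build a committee
system in which every bit has a distinguished voter, its \emph{chair},
whose cost is affine. Condition (C2) will be arranged at the end.

\subsection{A chain of shrinking coalitions}

Put $m:=2q+1$ and take \emph{chain bits} $x_1,\dots,x_m$. For $t\le q$,
\emph{stage $t$} is the set $\{2t-1,2t\}$, whose elements represent the
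literals $z_t$ and $\neg z_t$. Stage $q+1$ is $\{m\}$. For $p$ in stage
$t$, define
\[
\varepsilon_p:=(-1)^{t-1},\qquad
\omega_p(x):=\varepsilon_p(x_p-x_{p-1}),
\]
with $x_0:=0$, and let $\ell:=\sum_{p=1}^m\omega_p$. Flipping the suffix
$[p,m]:=\{p,\dots,m\}$ changes $\omega_p$ and no other $\omega_j$.

Each index $p$ has a family of \emph{requirements}, which are subsets of
$[p-1]$. If $p$ is in stage $t\ge2$, then stage $t-1$ is a requirement of
$p$. In addition, each clause of $\varphi$, viewed as a set of literals, is
a requirement of $m$. The voters of bit $p$ have the following costs:
\begin{align}
&-\ell&&\text{(the chair)},\label{eq:chair}\\
&-\ell+2m\,\one[x_p\ne x_{p+1}]&&\text{if }p<m,\label{eq:suffix}\\
&-m\sum_{j<p}\omega_j-\varepsilon_px_p\sum_{j\in T}\omega_j
&&\text{for each requirement $T$ of $p$}.\label{eq:req}
\end{align}
All these costs satisfy (C1).

A \emph{history} is a sequence $H=(p_1,\dots,p_t)$, with $0\le t\le q+1$,
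such that each $p_s$ lies in stage $s$ and every requirement of $p_s$
contains an earlier term of $H$. Thus a history assigns the variables in
order, and it can end with $m$ only if its assignment satisfies $\varphi$.
Let $x^H$ be obtained from the zero vector by flipping
$[p_1,m],\dots,[p_t,m]$ in turn, and put $p_0:=1$. In $x^H$, all bits of
$[p_t,m]$ equal $t\bmod2$. The $s$th flip has direction
$(-1)^{s-1}=\varepsilon_{p_s}$, so $\omega_j(x^H)=\one[j\in H]$.

\begin{lemma}\label{lem:chain}
Let $H$ be a history of length $t$. The approved moves from $x^H$ that
change only bits of $[p_t,m]$ are exactly the moves to $x^{H'}$, where $H'$
is a history extending $H$ by one term. All of them are tight.
\end{lemma}

\begin{proof}
Since $|\omega_j|\le1$, the value of $\ell$ changes by at most $2m$ in any
move. The bits of $[p_t,m]$ are equal, so voter \eqref{eq:suffix} rejects a
move that changes one of these bits but not its successor. An approved move
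must therefore flip a suffix $[p,m]$ with $p\ge p_t$.

In such a flip, the voters \eqref{eq:chair} and \eqref{eq:suffix} of the
changed bits all gain $(-1)^t\varepsilon_p$. Approval thus requires
$\varepsilon_p=(-1)^t$, in which case these voters gain exactly one. Assume
this equality.

A voter \eqref{eq:req} of a bit $p'>p$ gains $m$ from its first term. Its
second term changes by at most $|T|<m$, because $x_{p'}$ is zero either
before or after the move. This voter approves. A voter \eqref{eq:req} of
$p$ itself gains exactly $\sum_{j\in T}\omega_j(x^H)=|T\cap H|$.

Consequently the flip is approved if and only if $\varepsilon_p=(-1)^t$ and
$H$ meets every requirement of $p$. The first condition and $p\ge p_t$ put
$p$ in stage at least $t+1$, and the second puts it in stage at most $t+1$.
Together they say exactly that appending $p$ to $H$ gives a history.
\end{proof}

\subsection{Removing all other candidates for equilibrium}

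For each $p\in[m]$, add four \emph{alarm bits} $a,b,c,d$, with the index
$p$ suppressed. Consider the clauses
\[
a\vee b,\qquad a\vee c,\qquad\neg b\vee\neg c,\qquad
\neg a\vee d,\qquad b\vee\neg d,\qquad c\vee\neg d.
\]
Each pair of variables occurs in exactly one clause. The clauses are
unsatisfiable, since either value of $a$ forces $b=c=1$. Formulas of this
kind are studied by \citet{kh}.

For an alarm bit $\xi\in\{a,b,c,d\}$, consider the three clauses involving
$\xi$, and let $g_\xi$ count those whose \emph{other} literal is false.
This function is affine, takes values between $0$ and $3$, and does not
depend on $\xi$. Give $\xi$ a chair with cost $g_\xi$ and a second voter
with cost
\[
g_\xi+3(\xi+x_p-\xi x_p).
\]

It remains to arrange (C2). For each chain or alarm bit, let $g$ be the
cost of its chair and $F$ the sum of the costs of all its voters. Add one
more voter with cost $Kg-F$, where $K$ is one more than the sum of the
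absolute values of the coefficients of $F$. This voter gains whenever the
chair does, so the approved and tight moves are unchanged. The costs of
each committee now have the affine sum $Kg$. We obtain a committee system
of polynomial size with $\Phi=0$. Let $G_\psi$ be its graph from
Theorem~\ref{thm:sim}. All encoded colorings of $G_\psi$ are optimal.

\begin{lemma}\label{lem:alarm}
No approved move from the all-zero state changes an alarm bit. If some
chain bit of a state equals one, then the coloring of that state has a
final deviation.
\end{lemma}

\begin{proof}
If a move from the all-zero state changes $\xi$, then
$3(\xi+x_p-\xi x_p)$ rises by three, while $g_\xi$ falls by at most three.
The second voter of $\xi$ rejects the move.

Now suppose $x_p=1$. Some clause of the alarm of $p$ is false; flip its two
variables. Both chairs gain one. So do both second voters, whose additional
term stays equal to three. The move is therefore approved. Its reverse is
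not approved, and neither is any move of a single alarm bit, since $g_\xi$
does not depend on $\xi$. Corollary~\ref{cor:sim} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}(ii)--(iv)]
The recursion defining self-enforcing deviations has depth at most $|V|$,
and each level enumerates colorings in polynomial space. Optimality can
also be tested by enumeration. Hence all three problems are in PSPACE.

For hardness, consider the game in which two players alternately extend the
empty history, and a player who cannot move loses. The first player chooses
the existential variables and the second the universal ones. Move $q+1$
belongs to the first player and is available exactly when $\varphi$ is
satisfied. Thus the first player wins if and only if $\psi$ is true.

Fix any values of the alarm bits, and let $\sigma_H$ be the coloring whose
chain bits are $x^H$. The costs of the chain voters do not depend on the
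alarm bits. For a nonempty history $H=(p_1,\dots,p_t)$, the strong deviation
that makes its last move has coalition $S_H:=\bigcup_{p_t\le p\le m}V_p$.
By Lemma~\ref{lem:chain} and Theorem~\ref{thm:sim}(b),(c), the strong
deviations from $\sigma_H$ by subsets of $S_H$ lead exactly to the
colorings $\sigma_{H'}$, where $H'$ extends $H$ by one term. Their
coalitions are proper subsets of $S_H$. The deviation to $\sigma_H$ is
therefore self-enforcing if and only if none of these further deviations
is. By backward induction, this holds exactly when the player who has just
moved wins from $H$.

Suppose that $\psi$ is false, and let $\sigma_0$ be the coloring of the
all-zero state. By Lemmas~\ref{lem:chain} and~\ref{lem:alarm} and
Theorem~\ref{thm:sim}(c), every strong deviation from $\sigma_0$ is a first
move of the game. No first move wins, so the optimal coloring $\sigma_0$ is
coalition-proof.

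Suppose that $\psi$ is true. A coloring that is not encoded has a final
deviation by Theorem~\ref{thm:sim}(d). An encoded coloring with a nonzero
chain bit has one by Lemma~\ref{lem:alarm}. At an encoded coloring with all
chain bits zero, a winning first move is self-enforcing. Hence $G_\psi$ has
no coalition-proof coloring.

This reduces falsity of $\psi$ to each of the three problems. Since PSPACE
is closed under complement, all three are PSPACE-hard.
\end{proof}

\section{Concluding remarks}

With two colors, every strong deviation raises welfare, and coalitional
dynamics on an unweighted graph stop within $|E|$ steps. With three colors,
the optimal colorings alone can reproduce the deviation relation of any
finite game, or run any polynomial-space computation. No further general
property of that relation can therefore be derived from social optimality.
Restricting attention to self-enforcing deviations does not restore
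existence. Moreover, unless $\mathrm{NP}=\mathrm{PSPACE}$, neither the
presence nor the absence of a coalition-proof optimum has short,
efficiently checkable certificates in general.

Our graphs have polynomial size, but their degrees are large, and we have
not tried to minimize either parameter. Unbounded degree is likely to be
necessary for Theorem~\ref{thm:pspace}(ii)--(iv). Along a sequence of
deviations by nested coalitions, a member of the last coalition gains at
every step, so the length of the sequence is at most the maximum degree.
For fixed maximum degree, these problems therefore lie in the polynomial
hierarchy. This argument does not restrict sequences that are not nested.
It remains open which oriented graphs can be realized on graphs of bounded
degree, and whether reaching a strong equilibrium is PSPACE-hard there.

\end{document}
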